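# DISCRETE APPROXIMATIONS AND THE COMPLEXITY OF NEUTRAL OPTIMAL CONTROL WITH VARIABLE DELAYS

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the cost of solving globally, to accuracy $\varepsilon$, nonconvex optimal control problems for neutral functional-differential inclusions in Hale form with several variable delays. The data are bounded and Lipschitz, the delays are positive with Lipschitz constants below one, and the endpoint constraints are to be met within $\varepsilon$. We attach to the delays a number $w(\varepsilon)$, the least width of the graph that they induce on a time mesh of accuracy $\varepsilon$. Dynamic programming for an Euler scheme on such a mesh takes $\exp(O(w(\varepsilon)\log(1/\varepsilon)))$ operations. Conversely, in state dimension at least two and under a nonuniform exponential time hypothesis, every method needs $\exp(\varepsilon^{o(1)}w(\varepsilon))$ operations in the worst case. Both bounds hold for each individual system of delays. We then estimate $w$ unconditionally. For an explicit family of pairs of affine delays, $w(\varepsilon)=\varepsilon^{-\delta/(2-\delta)+o(1)}$, where $\delta\in(0,1]$ is a Hausdorff dimension. For two incommensurate delays whose sum is less than the horizon, every sufficiently small nonresonant sinusoidal modulation of one delay gives the largest possible exponent, one.

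**Key words.** optimal control, neutral functional-differential inclusions, variable delays, discrete approximations, dynamic programming, treewidth, computational complexity

**AMS subject classification.** 49M25, 49L20, 34K40, 34K09, 68Q17, 37E05.

## 1 Introduction

We consider the following problem $(P)$:

$$\text{minimize}\quad J[x]:=\varphi(x(0),x(1))+\int_0^1 f(X(t),t)\,dt \tag{1.1}$$

over arcs $x:[-\Delta,1]\to\mathbb R^n$ satisfying the neutral inclusion

$$\frac{d}{dt}\Big[x(t)-\sum_{i=1}^m A_i\,x(\tau_i(t))\Big]\in F(X(t),t)\quad\text{a.e. } t\in[0,1], \tag{1.2}$$

$$x(t)=c(t),\quad t\in[-\Delta,0), \tag{1.3}$$

and the endpoint constraints

$$(x(0),x(1))\in\Omega. \tag{1.4}$$

Here $\tau_i(t):=t-\Delta_i(t)$, $\tau_0(t):=t$, and $X(t):=(x(\tau_0(t)),\dots,x(\tau_m(t)))$. The number $\Delta$ is the largest value of the delays $\Delta_i$, the matrices $A_i$ are constant, and the bracket in (1.2) is absolutely continuous. An arc is *admissible* if it satisfies (1.2) and (1.3), and *feasible* if it also satisfies (1.4). Admissible arcs may have finitely many jumps.

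Mordukhovich and Wang [21] treated $(P)$ with one constant delay by the method of discrete approximations. They proved strong convergence under relaxation stability and derived necessary optimality conditions. They also pointed to the numerical interest of the method and to extensions to multiple and variable delays. Their discrete problems, however, are built around an optimal arc that is already known. We ask what it costs to *find* a nearly optimal arc, and whether anything can do substantially better than discrete approximation.

Without delays, dynamic programming in a fixed dimension has cost polynomial in $1/\varepsilon$; see [9] for sharp bounds in a Markov setting. Commensurate constant delays reduce to this case by the transformation of Warga and Guinn; see [14] and the discussion in [5]. Other approaches to delay problems discretize the history [13], use Galerkin projections [8], or pass to occupation measures [20]. That the iterates of a variable delay affect the dynamics is known from [23]. We know of no published result determining the complexity of optimal control with several variable delays.

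Our answer rests on an invariant of the delays alone. Partition $[0,1]$ into cells $I$ with $\sum|I|^2\le\varepsilon$. Join two cells when they touch or when some $\tau_i$ sends a point of one into the other. Let $w(\varepsilon)$ be one plus the least treewidth of a graph obtained in this way, and let $\operatorname{comp}(\varepsilon)$ be the worst-case number of bit operations needed to solve $(P)$ to accuracy $\varepsilon$. The main result, under the Lipschitz hypotheses (H1) and (H2) below, is

$$\varepsilon^{o(1)}\,w(\varepsilon)\ \le\ \log\operatorname{comp}(\varepsilon)\ \le\ C\,w(\varepsilon)\log(1/\varepsilon). \tag{1.5}$$

The upper bound is attained by an Euler scheme. It requires neither convexity nor relaxation stability. The lower bound applies to all methods, and it assumes $n\ge2$ and the complexity hypothesis (E) of Section 4. Under these assumptions, discrete approximation on a suitable mesh achieves the optimal exponent *for every system of delays*.

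The invariant can be estimated from the dynamics of the maps $\tau_i$. In the following table $a,b>0$, $a+b<1$, the ratio $a/b$ is irrational, and $r\neq0$ is sufficiently small.

| Delays | $w(\varepsilon)$ |
|---|---|
| one variable delay | bounded |
| $\tau_1=t-\frac13$, $\tau_2=q(t-\frac13)$, $0<q\le\frac12$ | $\varepsilon^{-\delta/(2-\delta)+o(1)}$, $\delta=\frac{\log2}{\log(1/q)}$ |
| $a$ and $b+r\sin\omega t$, $\omega a\in2\pi\mathbb Z$ | at most $\varepsilon^{-1/2-o(1)}$ |
| $a$ and $b+r\sin\omega t$, $\omega a\notin2\pi\mathbb Z$ | $\varepsilon^{-1+o(1)}$ |

Thus every exponent in $[0,1]$ occurs. The exponent in the last row is that of exhaustive search over all discrete trajectories. In the second row with $q<1/2$, uniform meshes give a strictly worse exponent than the best mesh.

The closest earlier result is Marx's theorem [19] that treewidth essentially governs the complexity of binary constraint satisfaction, and we borrow its use of multicommodity flows. In $(P)$ no graph is given: each mesh produces a different one, and an approximate method may sacrifice accuracy on parts of the time interval. The key new step is Lemma 5.1. It shows that if no accurate mesh has small width, then a single scale contains enough disjoint hard pieces to affect the optimal value. Coarsening along separators recalls the geometric approximation schemes of [2, 16], and the use of short probabilistically checkable proofs to bound such schemes follows [18].

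Section 2 gives the assumptions and defines $w$. Section 3 constructs the discrete approximations and proves the upper bound. Section 4 states the tools needed for the lower bound, which is proved in Section 5. Section 6 estimates $w$.

We write $\mathbb B$ for the closed unit ball and $\operatorname{co}$ for the convex hull. The symbol $|\cdot|$ denotes norm, length, or cardinality, and logarithms are to base two.

## 2 The width of a system of delays

The following assumptions hold throughout.

**(H1)** The functions $\Delta_i:[0,1]\to(0,\infty)$ are Lipschitz with a constant $\alpha<1$.

**(H2)** The mapping $F$ has nonempty compact values. The mappings $F,f,\varphi,c$ are bounded by $M\ge2$ and are $M$-Lipschitz in all their variables, with the Hausdorff metric for $F$. The set $\Omega\subset M\mathbb B$ is closed, and a feasible arc exists.

We fix the *structure* $(n,M,\Delta_i,A_i)$ and regard $(F,f,\varphi,c,\Omega)$ as the input. Constants $C$ depend on the structure and on explicitly fixed parameters, and $\varepsilon$ is sufficiently small.

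For each absolutely continuous $z$, the method of steps gives a unique arc $x^z$ that satisfies (1.3) and makes the bracket in (1.2) equal to $z$. An *$\varepsilon$-solution* is a polygonal arc $z$ together with a number $\beta$ such that some admissible arc $x=x^y$ satisfies

$$\|y-z\|_{W^{1,1}}\le\varepsilon,\quad \operatorname{dist}((x(0),x(1)),\Omega)\le\varepsilon,\quad J[x]\le\inf(P)+\varepsilon,\quad |J[x]-\beta|\le\varepsilon .$$

The input is supplied as tables of $F,f,\varphi,c$ and $\operatorname{dist}(\cdot,\Omega)$ with errors at most $\varepsilon^2$. The tables use a dyadic grid of step comparable to $\varepsilon^3$ in a large ball fixed by the structure. Input and output numbers have $O(\log(1/\varepsilon))$ digits.

Let $\operatorname{comp}(\varepsilon)$ be the least size of a Boolean circuit that turns all such tables into $\varepsilon$-solutions. In this model, work that depends only on the structure and on $\varepsilon$, such as choosing a mesh, is done in advance. An algorithm with running time $T$ yields circuits of size polynomial in $T$ and the input length, so our lower bounds apply to ordinary algorithms as well.

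A *tree decomposition* of a graph $G$ assigns sets of vertices, called bags, to the nodes of a tree. Every edge must lie in a bag, and the bags containing a given vertex must form a nonempty subtree. The *width* $\operatorname{wd}(G)$ is the least possible size of the largest bag, that is, the treewidth plus one. We use the following standard facts [10, Chapter 7].

- **(T1)** Taking subgraphs and contracting edges do not increase the width.
- **(T2)** The bags meeting a connected vertex set form a subtree.
- **(T3)** For any probability measure on the vertices, there is a set $Z$ with $|Z|\le\operatorname{wd}(G)$ such that each component of $G-Z$ has measure at most $1/2$.
- **(T4)** For any vertex set $Z$, the width of $G$ is at most $|Z|$ plus the largest width of a component of $G-Z$.

A *mesh* $\mathcal P$ is a finite partition of $[0,1]$ into closed intervals, called cells, with disjoint interiors. Its graph $G(\mathcal P)$ joins distinct cells $I,I'$ whenever $\tau_i(I)\cap I'\ne\emptyset$ for some $i\in\{0,\dots,m\}$. We write $G_N$ for the graph of the uniform mesh with $N$ cells and define

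$$w(\varepsilon):=\min\Big\{\operatorname{wd}(G(\mathcal P))\ \Big|\ \sum_{I\in\mathcal P}|I|^2\le\varepsilon\Big\}.$$

Splitting each cell into at most $k$ parts multiplies the width by at most $k$, since each cell in a bag can be replaced by its parts. Taking equal parts gives

$$w(\varepsilon)\le w(\varepsilon/k)\le k\,w(\varepsilon)\quad(k\in\mathbb N),\qquad w(\varepsilon)\le\lceil1/\varepsilon\rceil. \tag{2.1}$$

## 3 Discrete approximations on arbitrary meshes

This section shows that $\sum|I|^2$ controls the error of an Euler scheme, however unevenly the cells are distributed.

Let $B\subset[0,1]$ consist of $0$ and the points sent to $0$ by compositions of the $\tau_i$. Let $B'$ consist of $1$ and its nonnegative images under such compositions. Both sets are finite because the delays are bounded away from zero. Induction over the steps gives three facts.

1. One has $|x^z(t)-x^y(t)|\le C\max_{[0,t]}|z-y|$ for $t\in[0,1]$.
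2. If $z$ is bounded and Lipschitz with structural constants, then $x^z$ is bounded by $C$ and is $C$-Lipschitz on every interval $[t,t')$ whose interior misses $B$.
3. The pair $E(z):=(x^z(0),x^z(1))$ is a fixed linear function of the values of $z$ on $\{0\}\cup B'$ and of finitely many values of $c$.

Take a mesh realizing $w(\varepsilon)$. Merge its cells from left to right, closing each group as soon as its length reaches $\varepsilon$. This contracts edges of the graph, and each group is at most $\varepsilon$ longer than its last cell. Then insert the points of $B\cup B'$ as nodes. The resulting mesh $\mathcal P$ has nodes $0=t_0<\dots<t_N=1$ and steps $h_j=t_{j+1}-t_j$ with

$$N\le C/\varepsilon,\qquad\sum_j h_j^2\le C\varepsilon,\qquad\operatorname{wd}(G(\mathcal P))\le Cw(\varepsilon). \tag{3.1}$$

For $i\ge1$, $j<N$ and $\tau_i(t_j)\ge0$, let $\pi_i(j)$ be the index $l$ with $\tau_i(t_j)\in[t_l,t_{l+1})$. A *chain* is a sequence of indices, each obtained from the preceding one by some $\pi_i$. Chains have length at most $C$. Put

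$$e_j:=\varepsilon+\max\{h_l\mid l\text{ lies in a chain starting at }j\},$$

where $l=j$ is allowed.

**Lemma 3.1** *One has $\sum_jh_je_j\le C\varepsilon$.*

**Proof.** Fix an index $l$ and a word $(i_1,\dots,i_k)$. Consider the chains that follow this word, end at $l$, and use only cells of length at most $h_l$. Suppose two of them have nodes at distance $\rho$ at some stage. At the preceding stage their nodes are at distance at most $(\rho+2h_l)/(1-\alpha)$. Hence the initial cells of all these chains have total length at most $Ch_l$.

Every $j$ starts such a chain with $h_l=e_j-\varepsilon$. Summing over $l$ and over the boundedly many words gives $\sum_jh_j(e_j-\varepsilon)\le C\sum_lh_l^2$. △

The variables of the discrete problem are $x_0,\dots,x_{N-1}$ and $z_0,\dots,z_N$. They range over $\varepsilon^2\mathbb Z^n\cap R\mathbb B$, where $R$ is a large structural constant. Set $x_{j,i}:=x_{\pi_i(j)}$ if $\tau_i(t_j)\ge0$, and $x_{j,i}:=c(\tau_i(t_j))$ otherwise. Put $X_j:=(x_j,x_{j,1},\dots,x_{j,m})$, and let $\widehat E$ be the value of $E$ computed from the $z_j$. Problem $(P_\varepsilon)$ is to

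$$\text{minimize}\quad\varphi(\widehat E)+\sum_{j<N}h_jf(X_j,t_j)$$

subject to

$$\Big|x_j-\sum_iA_ix_{j,i}-z_j\Big|\le C_1e_j, \tag{3.2}$$

$$\operatorname{dist}\big(z_{j+1}-z_j,\ h_j\operatorname{co}F(X_j,t_j)\big)\le C_1(h_je_j+\varepsilon^2), \tag{3.3}$$

$$\operatorname{dist}(\widehat E,\Omega)\le C_1\varepsilon. \tag{3.4}$$

**Theorem 3.2** *Assume* (H1) *and* (H2), *and fix a sufficiently large $C_1$.*

(i) *Each feasible arc $x$ yields a feasible point of $(P_\varepsilon)$ with cost at most $J[x]+C\varepsilon$.*

(ii) *Each feasible point of $(P_\varepsilon)$, with cost $\beta$, yields a polygon $z$ and an admissible arc $x^y$ such that*

$$\|y-z\|_{W^{1,1}}+\operatorname{dist}(E(y),\Omega)+|J[x^y]-\beta|\le C\varepsilon.$$

**Proof.** For (i), write $x=x^z$ and round $x(t_j)$ and $z(t_j)$ to the lattice. The interiors of the cells and of their images under the $\tau_i$ miss $B$. Fact 2 therefore gives

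$$|X(t)-X_j|\le Ce_j,\qquad t\in[t_j,t_{j+1}). \tag{3.5}$$

This implies (3.2). Integrating (1.2) over a cell gives (3.3), and fact 3 gives (3.4). The cost estimate follows from (3.5) and Lemma 3.1.

For (ii), choose $v_j\in\operatorname{co}F(X_j,t_j)$ attaining the distance in (3.3). By Carathéodory's theorem, $v_j$ is a convex combination of $n+1$ points of $F(X_j,t_j)$. Let $z$ start at $z_0$ and use these velocities on the corresponding fractions of the $j$th cell. By (3.1), (3.3) and Lemma 3.1, we have $|z(t_j)-z_j|\le C\varepsilon$ for all $j$.

Put $d_j:=|x^z(t_j)-x_j|$. From (3.2) and fact 2,

$$d_j\le Ce_j+C\sum_id_{\pi_i(j)},$$

where undefined terms are omitted. Since $e_{\pi_i(j)}\le e_j$ and chains have bounded length, $d_j\le Ce_j$. Thus (3.5) holds for the vector $X^z$ associated with $x^z$. Consequently

$$\int_0^1\operatorname{dist}\big(\dot z(t),F(X^z(t),t)\big)\,dt+\operatorname{dist}(E(z),\Omega)+|J[x^z]-\beta|\le C\varepsilon .$$

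We finish with Filippov's iteration. Let $y_0:=z$ and $y_k(0):=z(0)$, and let $\dot y_{k+1}(t)$ be a measurable nearest point to $\dot y_k(t)$ in $F(X^{y_k}(t),t)$. By fact 1, the functions $b_k(t):=\int_0^t|\dot y_{k+1}-\dot y_k|$ satisfy $b_0\le C\varepsilon$ and $b_{k+1}(t)\le C\int_0^tb_k$. Hence $\sum_kb_k(1)\le C\varepsilon$. The $W^{1,1}$-limit $y$ of the $y_k$ gives an admissible arc, and fact 1 yields the remaining estimates. △

**Corollary 3.3** *Under* (H1) *and* (H2), *$\operatorname{comp}(\varepsilon)\le\varepsilon^{-Cw(\varepsilon)}$.*

**Proof.** Take an optimal tree decomposition of $G(\mathcal P)$. Replace each cell $j$ in a bag by the indices $j$, $j+1$ and all $\pi_i(j)$. Add the indices of $\{0\}\cup B'$ to every bag. By (T2), the bags containing a given index still form a subtree. They have size at most $Cw(\varepsilon)$, and each constraint or cost term of $(P_\varepsilon)$ involves indices from a single bag.

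Each variable has at most $\varepsilon^{-C}$ values. Eliminating variables from the leaves of the tree toward its root, which is nonserial dynamic programming [4], finds a minimizer in $\varepsilon^{-Cw(\varepsilon)}$ operations.

With tabulated data we use tests that accept (3.2)–(3.4) when they hold with $C_1$ and reject them when they fail with $2C_1$. This is possible because the table errors are $o(\varepsilon)$. Part (i) of Theorem 3.2 then applies with $C_1$, and part (ii) with $2C_1$. The polygon is computed to sufficient precision in polynomial time. Finally, run the construction with $\varepsilon/C$ in place of $\varepsilon$ and use (2.1). △

## 4 Tools from graph theory and complexity

The lower bound uses two published results. The first says that a graph of large width carries a well-spread flow. It follows from the approximate max-flow min-cut theorems of [17, 12]; see [19, Section 3].

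**Theorem 4.1** *There is an absolute constant $C$ with the following property. Let $G$ have at most $N$ vertices and width at least $W\ge2$. Then there are a nonempty vertex set $T$ and, for each $(u,v)\in T^2$, a probability distribution on paths from $u$ to $v$, such that the path between two independent uniform points of $T$ contains any given vertex with probability at most $C(\log N)/W$.*

A *constraint graph* over a finite alphabet $\Sigma$ is a graph in which each edge carries a set of permitted pairs of symbols for its ends. The second result is the quasilinear PCP theorem [3, 11], combined with the degree reduction of [11].

**Theorem 4.2** *There are a finite alphabet $\Sigma$, constants $D,C,\gamma>0$, and a polynomial-time transformation of 3-CNF formulas with $s$ clauses into constraint graphs over $\Sigma$ with the following properties. The graph has degree at most $D$ and at most $Cs\log^C(2s)$ edges. If the formula is satisfiable, some assignment of symbols satisfies all edges. Otherwise every assignment violates at least a fraction $\gamma$ of them.*

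Our reduction is unconditional. To turn it into a lower bound we use the following nonuniform form of the exponential time hypothesis; cf. [15].

**(E)** There is $\sigma>0$ such that, for all large $s$, every Boolean circuit deciding satisfiability of 3-CNF formulas with at most $s$ clauses has size at least $2^{\sigma s}$.

## 5 Optimality of discrete approximations

The definition of $w$ allows meshes that mix many scales. We first show that an obstruction to all of them can be found at a single scale.

**Lemma 5.1** *Let $K:=\lceil\log(2/\varepsilon)\rceil$, and let $W$ be a positive integer with $(K+1)W<w(\varepsilon)$. Then for some $N\le4/\varepsilon$ the graph $G_N$ contains $p$ vertex-disjoint subgraphs, each of width greater than $W$, where*

$$\frac{pW}{N^2}\ge\frac{\varepsilon}{8K(K+1)}. \tag{5.1}$$

**Proof.** We build a mesh recursively. A *piece of level $k$* is a nonempty set $U$ of cells of $G_{2^k}$ that induces a subgraph of width at most $W$. Start with the piece $\{[0,1]\}$ of level zero.

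Given a piece $U$ of level $k$, let $U'$ be the set of halves of its cells. If $k<K$ and $U'$ is a piece, replace $U$ by $U'$. Otherwise *split* $U$ as follows. By (T3), choose at most $W$ cells whose removal leaves components with at most $|U|/2$ cells each. Put the removed cells into the mesh, and continue with each component as a piece of level $k$.

Each splitting at least halves the total length of a piece, and no piece has length below $2^{-K}$. Hence there are at most $K+1$ generations of splittings, and the process yields a mesh $\mathcal P$. Cells descending from different components of one splitting are nonadjacent in $G(\mathcal P)$, since otherwise the cells containing them would be adjacent. Repeated use of (T4) gives

$$\operatorname{wd}(G(\mathcal P))\le(K+1)W<w(\varepsilon).$$

Therefore $\sum_{I\in\mathcal P}|I|^2>\varepsilon$.

The cells of level $K$ contribute at most $2^{-K}\le\varepsilon/2$ to this sum. So for some generation and some level $k<K$, the splittings of that generation and level contribute at least $\varepsilon/(2K(K+1))$. If there are $p$ of them, their contribution is at most $pW4^{-k}$. Their sets $U'$ are disjoint, and each has width greater than $W$ because it was not a piece. Take $N=2^{k+1}$. △

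Next we encode a satisfiability problem in each of these subgraphs.

**Theorem 5.2** *Fix a structure with $n\ge2$ and $M\ge2$ that satisfies* (H1), *and let $\nu\in(0,1)$. For all small $\varepsilon$, satisfiability of 3-CNF formulas with at most $\varepsilon^\nu w(\varepsilon)$ clauses is decided by a circuit of size $\operatorname{comp}(\varepsilon)+\varepsilon^{-C}$. The reduction uses only problems with*

$$F\equiv\mathbb B,\qquad c=0,\qquad\varphi=0,\qquad\Omega=\{0\}\times\mathbb B.$$

**Proof.** *Step 1: the scale.* Put $\mu:=\nu/7$ and define $\varepsilon_0$ by $\varepsilon=\varepsilon_0^{1+3\mu}$. By (2.1), the number $s$ of clauses satisfies $s\le\varepsilon_0^{3\mu}w(\varepsilon_0)$. We may assume that $s\ge1$.

Apply Lemma 5.1 at accuracy $\varepsilon_0$ with $W:=\lfloor w(\varepsilon_0)/(K+2)\rfloor$. Write $I_j=[j/N,(j+1)/N]$ and discard the cell $I_0$. Each of the $p$ subgraphs still has width at least $W$.

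Apply Theorem 4.2 to the formula and delete isolated vertices. Taking disjoint copies, we obtain a constraint graph $H$ whose number $L$ of edges satisfies

$$\tfrac12\varepsilon_0^{2\mu}W\le L\le\varepsilon_0^{2\mu}W. \tag{5.2}$$

*Step 2: the layout.* Apply Theorem 4.1 to one of the $p$ subgraphs. Give each vertex $u$ of $H$ an independent uniform point $a_u\in T$. Give each edge $uv$ a random path from $a_u$ to $a_v$, using the trivial path for a loop.

Paths of vertex-disjoint edges are independent. Fix an integer $k>2/\mu$. The probability that some cell lies on the paths of $k$ pairwise disjoint edges is at most

$$N\Big(\frac{CL\log N}{W}\Big)^k\le4\varepsilon_0^{\mu k-1}<\frac12 .$$

Outside this event, each cell lies on at most $2Dk$ paths.

Orient the edges of $H$. Let $T_u$ consist of $a_u$ and the paths of the edges leaving $u$. Then:

- each $T_u$ is connected;
- $T_u\cap T_v\neq\emptyset$ for each edge $uv$;
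- each cell belongs to at most $\kappa:=4Dk$ of these sets.

The random experiment can be performed without knowing $H$, by choosing a path for every pair of potential vertices. There are at most $2^{\varepsilon^{-C}}$ possible graphs $H$. By a union bound, as in [1], some list of polynomially many outcomes contains a successful one for every $H$. We store such a list in the circuit for each of the $p$ subgraphs, and lay out a separate copy of $H$ in each.

*Step 3: the cost.* For a cell $I_j$ of these subgraphs, put $U_j:=\{u\mid I_j\in T_u\}$. A *label* of $I_j$ is a map $U_j\to\Sigma$. It is *legal* if it satisfies all edges with both ends in $U_j$.

Encode the labels of $I_j$ by distinct numbers in $\eta\{0,\dots,|\Sigma|^\kappa-1\}$. Here $\eta:=\eta_0/N$, and $\eta_0\le1/8$ is a small positive constant. The code will be stored in coordinate $\iota(j)$ of the state, where $\iota(j)=1$ for even $j$ and $\iota(j)=2$ for odd $j$.

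Write $Y=(Y_0,\dots,Y_m)$ for the first argument of $f$. A *test* is a pair $(t_*,S)$ consisting of a time and a closed set of vectors $Y$. We use two kinds.

(a) For each cell $I_j$ of the subgraphs and each $t_*\in I_j$, the set $S$ requires $Y_0^{\iota(j)}$ to be the code of a legal label of $I_j$.

(b) For each edge of the subgraphs, name its ends $I_j,I_l$ so that $\tau_i(t_*)\in I_l$ for some $i$ and some $t_*\in I_j$. The set $S$ requires $Y_0^{\iota(j)}$ and $Y_i^{\iota(l)}$ to encode labels of $I_j$ and $I_l$ that agree on $U_j\cap U_l$.

If $i=0$ in (b), the cells are consecutive, so the two coordinates are different. Define

$$f(Y,t):=\sup_{(t_*,S)}\big(\min\{\operatorname{dist}(Y,S),\eta\}-|t-t_*|\big)^+,$$

with $\operatorname{dist}(Y,\emptyset)=\infty$. These data satisfy (H2), the zero arc being feasible. Their tables are computed from the formula by a circuit of size $\varepsilon^{-C}$.

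*Step 4: satisfiable formulas.* Restrict a satisfying assignment of $H$ to each $U_j$. Let $x^{\iota(j)}$ equal the resulting code on the $1/(4N)$-neighborhood of $I_j$. Neighborhoods that use the same coordinate are at distance at least $1/(2N)$ from one another and from $0$. Interpolate linearly between them, starting from $x(0)=0$, and continue constantly after the last one. Let all other coordinates vanish.

The arc has Lipschitz constant at most $C\eta_0$, so it is feasible when $\eta_0$ is small. If $|t-t_*|\le\eta$, then $|\tau_i(t)-\tau_i(t_*)|\le2\eta\le1/(4N)$. Hence $X(t)\in S$ for every test $(t_*,S)$ and all such $t$. Thus $\inf(P)=0$, and every $\varepsilon$-solution has $\beta\le2\varepsilon$.

*Step 5: unsatisfiable formulas.* Let $x$ be admissible with $x(0)=0$. Then $x$ has no jumps and is $C$-Lipschitz. Call a cell *bad* if $f(X(t),t)\ge\eta/3$ somewhere in it, and *good* otherwise. Since $t\mapsto f(X(t),t)$ is nonnegative and $C$-Lipschitz, each bad cell contributes at least $1/(CN^2)$ to $J[x]$.

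On a good cell $I_j$, tests (a) and continuity keep $x^{\iota(j)}$ within $\eta/3$ of the code of a single legal label. By tests (b), the labels of adjacent good cells agree where both are defined. Hence each $u$ for which $T_u$ has no bad cell receives one symbol throughout $T_u$. Every edge between two such vertices is satisfied, because their sets share a cell with a legal label.

A bad cell affects at most $\kappa D$ edges. Each of the $p$ subgraphs therefore contains at least $\gamma L/(\kappa D)$ bad cells. By (5.1) and (5.2),

$$J[x]\ge\frac{pL}{CN^2}\ge\frac{\varepsilon_0^{1+2\mu}}{C\log^2(1/\varepsilon_0)}.$$

The ratio of the right-hand side to $\varepsilon$ tends to infinity.

If an admissible arc $x^y$ satisfies only $|x^y(0)|\le\varepsilon$, replace $y$ by $y-y(0)$. This preserves admissibility and changes the cost by at most $C\varepsilon$. Thus every $\varepsilon$-solution has $\beta>3\varepsilon$, and the value of $\beta$ decides satisfiability. △

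We can now state the main result.

**Theorem 5.3** *Assume* (H1), (H2), (E) *and $n\ge2$. For every $\nu>0$ and all sufficiently small $\varepsilon$,*

$$\varepsilon^{\nu}w(\varepsilon)\le\log\operatorname{comp}(\varepsilon)\le Cw(\varepsilon)\log(1/\varepsilon).$$

*The upper bound holds for all $n$ and without* (E).

**Proof.** The upper bound is Corollary 3.3. For the lower bound we may assume that $\nu<1$ and $\varepsilon^\nu w(\varepsilon)>1$. Then $s:=\lfloor\varepsilon^{\nu/2}w(\varepsilon)\rfloor$ is at least $\lfloor\varepsilon^{-\nu/2}\rfloor$. Theorem 5.2 and (E) give $\operatorname{comp}(\varepsilon)\ge2^{\sigma s}-\varepsilon^{-C}$, which implies the claim. △

In particular, under these assumptions the matrices $A_i$ have no influence on the exponent.

## 6 Estimates of the width for variable delays

The estimates of $w$ in this section assume (H1) and do not use (E).

A *transfer map* is a composition of the maps $\tau_i^{\pm1}$, restricted to an interval all of whose intermediate images lie in $[0,1]$. Let $\varrho(t,t')\in\{0,1,\dots,\infty\}$ be the least number of factors in such a composition sending $t$ to $t'$.

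**Theorem 6.1** (i) *If $m=1$, then $w$ is bounded.*

(ii) *Suppose that, for some $d\ge1$, every $\varrho$-ball of radius $L\ge1$ has at most $CL^d$ points. Then $w(\varepsilon)\le\varepsilon^{-d/(d+1)-o(1)}$.*

**Proof.** For (i), if $\tau_1(1)\le0$, every mesh graph is a subgraph of a cycle. Otherwise divide $[\tau_1(1),1]$ finely and number its cells. Transport them by the iterates of $\tau_1$, intersecting with $[0,1]$ at each step. Each number occurs at most $C$ times, and adjacent cells have equal or cyclically consecutive numbers. The width is therefore bounded.

For (ii), let $U$ be a set of $s$ cells of $G_N$. We construct a small separator of $U$ by the random clustering of [7]. Let $\mu$ be $N$ times Lebesgue measure on the union of these cells, and put $L:=\lceil s^{1/(2d+1)}\rceil$.

For an interval $V$, let $V^L:=\{t\mid\varrho(t,V)\le L\}$. The number $\mu(V^L)$ depends continuously on the endpoints of $V$ and vanishes when they coincide. Hence we can divide $[0,1]$ into intervals $V_1,\dots,V_q$ with $\mu(V_l^L)\le s/2$, with equality for $l<q$. Almost every point lies in at most $CL^d$ of the sets $V_l^L$, so $q\le CL^d$.

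Let $Y$ be the set of points within $\varrho$-distance $L$ of an endpoint of some $V_l$. Then $|Y|\le CL^{2d}$. Consider a cell that misses $Y$. By induction on the number of factors, a composition of at most $L$ factors that is defined at one point of the cell is defined on the whole cell, and maps it into the interior of one $V_l$. Thus all the functions $\min\{\varrho(\cdot,V_l),L+1\}$ are constant on this cell.

Order the intervals $V_l$ uniformly at random, and independently choose $k$ uniformly in $\{0,\dots,L-1\}$. Assign each $t$ to the first interval with $\varrho(t,V_l)\le k$. Call $t$ *unsafe* if the first interval with $\varrho(t,V_l)\le k+1$ has $\varrho(t,V_l)\ge k$. If $t$ is safe, all points within $\varrho$-distance one of $t$ have the same assignment.

The $j$th nearest interval to $t$ can make $t$ unsafe for only two values of $k$, and only if it precedes the $j-1$ nearer ones. So $t$ is unsafe with probability at most $C\log(2q)/L$.

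Remove from $U$ the cells that meet $Y$ and those that consist of unsafe points. For some outcome their number is at most

$$CL^{2d}+Cs\log(2L)/L\le Cs^{\delta}\log(2s),\qquad\delta:=\frac{2d}{2d+1}.$$

Each remaining component lies in one set $V_l^L$, and so has at most $s/2$ cells. Recursion and (T4) show that $U$ induces a graph of width at most $Cs^\delta\log(2s)$.

Now apply Lemma 5.1 with $W=\lfloor w(\varepsilon)/(K+2)\rfloor$; there is nothing to prove if $W=0$. Counting the vertices of the $p$ subgraphs gives $N\ge p\,(W/(CK))^{1/\delta}$. Then (5.1) yields $\varepsilon\le CK^CW^{1-2/\delta}$. Since $2/\delta-1=(d+1)/d$, the claim follows. △

Lower bounds come from contracting transfer maps. The next proof adapts the usual routing in de Bruijn graphs. For expansion of graphs generated by special monotone maps, see [6].

**Theorem 6.2** *Let $g_1,\dots,g_p$, $p\ge2$, be transfer maps of a nondegenerate compact interval $V$ into itself, whose images have disjoint interiors. Suppose that $0<\lambda\le g_i'\le\lambda'<1$ almost everywhere, and put $\delta:=\log p/\log(1/\lambda)$. Then, for $N\ge2$ and $\varepsilon\to0$,*

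$$\operatorname{wd}(G_N)\ge\frac{N^\delta}{C\log N},\qquad w(\varepsilon)\ge\varepsilon^{-\delta/(2-\delta)+o(1)}.$$

**Proof.** Let $k$ be the least integer with $(\lambda')^k\le1/N$, and fix $t_0\in V$. For a word $u$ of length $k$, put $g_u:=g_{u_1}\circ\dots\circ g_{u_k}$ and $y_u:=g_u(t_0)$.

Choose two such words $u,v$ independently and uniformly. Starting at $y_u$, apply $g_{v_k},\dots,g_{v_1}$, one factor $\tau_i^{\pm1}$ at a time. The final point is within $1/N$ of $y_v$. Assigning points to half-open cells, with $1$ in the last cell, we obtain a walk of length $O(\log N)$ in $G_N$ from the cell of $y_u$ to that of $y_v$.

Let $l:=\lfloor\log N/\log(1/\lambda)\rfloor\le k$. Initially and after each complete map $g_{v_j}$, the current point lies in $g_\xi(V)$ for a uniformly distributed word $\xi$ of length $l$. These intervals have disjoint interiors and length at least $|V|/N$. So the point lies in a given set of diameter $C/N$ with probability $O(p^{-l})=O(N^{-\delta})$. The intermediate points are its images under finitely many bi-Lipschitz maps. Hence the walk visits a given cell with probability at most $CN^{-\delta}\log N$.

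Apply (T3) to the common distribution of the two independent endpoints. The walk meets the resulting separator with probability at least $1/2$. This proves the first estimate.

Now let $\mathcal P$ realize $w(\varepsilon)$. A cell $I\in\mathcal P$ longer than $1/N$ meets at most $3N^2|I|^2$ uniform cells. Every other cell of $\mathcal P$ meets at most three. In an optimal decomposition of $G(\mathcal P)$, delete the long cells and replace each short cell by the uniform cells it meets. Add to every bag all uniform cells that meet a long cell. By (T2) this is a tree decomposition of $G_N$, and therefore

$$\operatorname{wd}(G_N)\le3w(\varepsilon)+3N^2\varepsilon .$$

For $0<\delta'<\delta$, take $N=\lfloor(6\varepsilon)^{-1/(2-\delta')}\rfloor$. The first estimate gives $w(\varepsilon)\ge N^{\delta'}/6$ for small $\varepsilon$. Let $\delta'\uparrow\delta$. △

**Corollary 6.3** *Let the delays be of class $C^1$. Suppose there are nondegenerate compact intervals $V_0\subset V$ and finitely many transfer maps $g_i:V\to V$ with $g_i'<1$ and $V_0\subset\bigcup_ig_i(V_0)$. Then $w(\varepsilon)=\varepsilon^{-1+o(1)}$.*

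**Proof.** Given a small $\rho>0$, extend each word on the right until $\max_Vg_u'\le\rho$ for the first time. These words have length $O(\log(1/\rho))$. The intervals $g_u(V)$ cover $V_0$ and have length at most $\rho$. So a maximal disjoint subfamily has at least $|V_0|/(3\rho)$ members.

The functions $\log g_i'$ are uniformly continuous, and the successive images of $V$ shrink geometrically. Hence the oscillation of $\log g_u'$ on $V$ is $o(\log(1/\rho))$, uniformly over these words and their prefixes. The stopping rule then gives $\min_Vg_u'\ge\rho^{1+o(1)}$.

Thus Theorem 6.2 applies to the subfamily, with $\delta\to1$ as $\rho\to0$. The matching upper bound is (2.1). △

The exponent in Theorem 6.2 is attained.

**Theorem 6.4** *Let $m=2$, $\tau_1(t)=t-\frac13$ and $\tau_2(t)=q(t-\frac13)$, where $0<q\le\frac12$. Then*

$$w(\varepsilon)=\varepsilon^{-\delta/(2-\delta)+o(1)},\qquad\delta=\frac{\log2}{\log(1/q)}.$$

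*Uniform meshes with $\sum|I|^2\le\varepsilon$ have width at least $\varepsilon^{-\delta+o(1)}$.*

**Proof.** On $V=[0,\frac13]$ consider

$$g_1(t):=\tau_2\tau_1^{-1}(t)=qt,\qquad g_2(t):=\tau_2\tau_1^{-2}(t)=q(t+\tfrac13).$$

The number $\delta$ is the Hausdorff dimension of their attractor. Theorem 6.2 gives both lower bounds. For $q=\frac12$ the upper bound is (2.1).

For $q<\frac12$, put $Q:=[\frac{2q}3,\frac13]$ and let $k$ be the least integer with $(2q^2)^k\le\varepsilon$. The interval $V$ is tiled by the sets $g_u(V)$ with $|u|=k$ and the sets $g_u(Q)$ with $|u|<k$. Keep the former as single cells. Divide each of the latter into $\lceil2/\varepsilon\rceil$ equal cells, numbered from left to right. Repeat this mesh on $V+\frac13$ and $V+\frac23$. Then $\sum|I|^2\le\frac13(2q^2)^k+\frac\varepsilon2\le\varepsilon$.

Remove the undivided cells and the first and last cells of each divided interval. There are $O(2^k)$ of these. Each $\tau_i$ sends a remaining cell onto a cell with the same number, into the interior of an undivided cell, or outside $[0,1]$. Hence the numbers of adjacent remaining cells differ by at most one. Each number occurs $O(2^k)$ times, so

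$$w(\varepsilon)\le C2^k\le C\varepsilon^{-\delta/(2-\delta)}. \qquad\triangle$$

Finally, we show that the largest exponent arises from arbitrarily small variations of constant delays. The iteration of maps close to the identity used below is a familiar device in one-dimensional dynamics; cf. [22].

**Theorem 6.5** *Let $a,b>0$, with $a+b<1$ and $a/b$ irrational.*

(i) *Let $\Delta_1\equiv a$ and $\Delta_2\equiv b$, and let $\Delta_3,\dots,\Delta_m$ be of class $C^1$. If each $\Delta_i$ is constant on $\{t\mid\tau_i(t)\ge0\}$, then $w(\varepsilon)\le\varepsilon^{-(m-1)/m-o(1)}$. Otherwise $w(\varepsilon)=\varepsilon^{-1+o(1)}$.*

(ii) *Let $m=2$, $\Delta_1\equiv a$ and $\Delta_2=b+r\psi$, where $\psi\in C^1(\mathbb R)$ and $r\ne0$ is sufficiently small. If $\psi$ has period $a$, then $w(\varepsilon)\le\varepsilon^{-1/2-o(1)}$. If $\psi(t)\ne\psi(t-a)$ for some $t\in[a+b,1]$, then $w(\varepsilon)=\varepsilon^{-1+o(1)}$. For real-analytic $\psi$ these cases are exhaustive.*

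**Proof.** In the first case of each part, the maps $\tau_i$, restricted to $\{\tau_i\ge0\}$, extend to commuting homeomorphisms of $\mathbb R$, and $\tau_1$ is a translation. Given the exponents of $\tau_2,\dots,\tau_m$, at most $C$ exponents of $\tau_1$ put the image of a given point in $[0,1]$. So Theorem 6.1(ii) applies with $d=m-1$.

For the remaining cases we verify the hypothesis of Corollary 6.3. Put $\zeta:=(1-a-b)/4$.

*Step 1: a contraction.* We find $\ell,\mu\in(0,\zeta]$ and $0<\lambda\le\lambda'<1$, all independent of $r$, and a transfer map $g$ on an interval $V$ of length $\ell$, such that

$$\lambda\le g'\le\lambda',\qquad V\cup g(V)\subset[\mu,1-\mu]. \tag{6.1}$$

In (i), take $\tau_i$ or its inverse near an interior point where $\tau_i>0$ and $\tau_i'\ne1$.

In (ii), suppose first that $\psi'(t_0)\ne\psi'(t_0-a)$ for some $t_0\in(a+b,1)$. The commutator $h:=\tau_2^{-1}\tau_1^{-1}\tau_2\tau_1$ is a transfer map near $t_0$. Uniformly there,

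$$h(t)=t+O(r),\qquad h'(t)=\frac{1-r\psi'(t-a)}{1-r\psi'(h(t))}=1+r\big(\psi'(t)-\psi'(t-a)\big)+o(r).$$

One of $h^{\pm1}$ is therefore contracting near $t_0$. Iterate it $\lfloor s/|r|\rfloor$ times, where $s>0$ is small and fixed. A fixed small interval around $t_0$ stays in this neighborhood, and the iterate satisfies (6.1).

Otherwise $\psi(t)-\psi(t-a)$ equals a constant $\psi_0\ne0$ on $[a+b,1]$. Then $\psi'|_{[b,1]}$ extends to a continuous $a$-periodic function with mean $\psi_0/a$. Start with an interval of length $\zeta/2$ whose left endpoint lies in $[b+\zeta,a+b+\zeta)$. Apply $\tau_2$, and then a power of $\tau_1^{-1}$ that returns the left endpoint to this range. Repeat $\lfloor s/|r|\rfloor$ times. For small fixed $s$ the length stays below $\zeta$, so the composition $h$ is a transfer map.

Modulo $a$, each repetition is the irrational rotation by $-b$, up to an error $O(r)$. Apply uniform equidistribution on blocks of a large fixed length, and then let $r\to0$. This gives, uniformly on the interval,

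$$h'=\exp\big(-\operatorname{sign}(r)\,s\psi_0/a\big)+o(1).$$

Hence $h$, or a restriction of $h^{-1}$, satisfies (6.1).

*Step 2: the covering.* The positions of an interval of length at most $\ell$ inside $[\mu,1-\mu]$ fill a range of length greater than $a+b$. On a subrange of length $a+b$, the steps $+a$ and $-b$ define an irrational rotation. Every position can be moved into this subrange by steps $\pm a$. Thus, for any fixed tolerance, a bounded number of steps $\pm a,\pm b$ moves the interval from any position to within that tolerance of any other, while it stays inside $[\mu/2,1-\mu/2]$. In (ii), the corresponding transfer maps tend to these translations in $C^1$ as $r\to0$.

Let $V_0$ be concentric with $V$ and have length $(1-\lambda')\ell/2$. For $y\in V_0$, translate $g(V)$ so that the image of the center of $V$ lands at $y$. The translate lies in $V$, at distance at least $(1-\lambda')\ell/4$ from its endpoints. The corresponding translate of $g(V_0)$ contains the neighborhood of $y$ of radius $\lambda|V_0|/2$.

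These margins do not depend on $r$ or $y$. Hence, for all sufficiently small $r$, there is a transfer map $T_y$ such that $T_y\circ g$ maps $V$ into $V$, has derivative below one, and maps $V_0$ onto a neighborhood of $y$. Finitely many of these neighborhoods cover $V_0$, and Corollary 6.3 applies. △

**Remark 6.6** By Theorem 5.3, each estimate of $w$ in this section is also an estimate of $\log\operatorname{comp}(\varepsilon)$, up to a factor $\varepsilon^{o(1)}$. The upper estimates transfer unconditionally; in particular, one variable delay always gives polynomial complexity. The lower estimates transfer under (E) when $n\ge2$, and they concern the worst case over Lipschitz data. We have not proved lower bounds for scalar systems or for a fixed smooth cost.

## References

[1] L. ADLEMAN, *Two theorems on random polynomial time*, Proc. 19th IEEE FOCS, 1978, pp. 75–83.

[2] S. ARORA, *Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems*, J. ACM, 45 (1998), pp. 753–782.

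[3] E. BEN-SASSON and M. SUDAN, *Short PCPs with polylog query complexity*, SIAM J. Comput., 38 (2008), pp. 551–607.

[4] U. BERTELÈ and F. BRIOSCHI, *Nonserial Dynamic Programming*, Academic Press, New York, 1972.

[5] A. BOCCIA and R. B. VINTER, *Optimal control problems with time delays*, arXiv:1612.08393.

[6] J. BOURGAIN and A. YEHUDAYOFF, *Expansion in $SL_2(\mathbb R)$ and monotone expanders*, Geom. Funct. Anal., 23 (2013), pp. 1–41.

[7] G. CALINESCU, H. KARLOFF and Y. RABANI, *Approximation algorithms for the 0-extension problem*, SIAM J. Comput., 34 (2005), pp. 358–372.

[8] M. D. CHEKROUN, A. KRÖNER and H. LIU, *Galerkin approximations for the optimal control of nonlinear delay differential equations*, arXiv:1706.02360.

[9] C.-S. CHOW and J. N. TSITSIKLIS, *The complexity of dynamic programming*, J. Complexity, 5 (1989), pp. 466–488.

[10] M. CYGAN et al., *Parameterized Algorithms*, Springer, Cham, 2015.

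[11] I. DINUR, *The PCP theorem by gap amplification*, J. ACM, 54 (2007), Article 12.

[12] U. FEIGE, M. HAJIAGHAYI and J. R. LEE, *Improved approximation algorithms for minimum weight vertex separators*, SIAM J. Comput., 38 (2008), pp. 629–657.

[13] M. FISCHER and G. NAPPO, *Time discretisation and rate of convergence for the optimal control of continuous-time stochastic systems with delay*, Appl. Math. Optim., 57 (2008), pp. 177–206.

[14] T. GUINN, *Reduction of delayed optimal control problems to nondelayed problems*, J. Optim. Theory Appl., 18 (1976), pp. 371–377.

[15] R. IMPAGLIAZZO, R. PATURI and F. ZANE, *Which problems have strongly exponential complexity?*, J. Comput. System Sci., 63 (2001), pp. 512–530.

[16] S. KISFALUDI-BAK, J. NEDERLOF and K. WĘGRZYCKI, *A Gap-ETH-tight approximation scheme for Euclidean TSP*, arXiv:2011.03778.

[17] T. LEIGHTON and S. RAO, *Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms*, J. ACM, 46 (1999), pp. 787–832.

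[18] D. MARX, *On the optimality of planar and geometric approximation schemes*, Proc. 48th IEEE FOCS, 2007, pp. 338–348.

[19] D. MARX, *Can you beat treewidth?*, Theory Comput., 6 (2010), pp. 85–112.

[20] J. MILLER, M. KORDA, V. MAGRON and M. SZNAIER, *Peak estimation of time delay systems using occupation measures*, arXiv:2303.12863.

[21] B. S. MORDUKHOVICH and L. WANG, *Optimal control of neutral functional-differential inclusions*, Research Report 2003 #1, Department of Mathematics, Wayne State University, Detroit, 2003.

[22] I. NAKAI, *Separatrices for non solvable dynamics on $\mathbb C,0$*, Ann. Inst. Fourier, 44 (1994), pp. 569–599.

[23] A. OTTO, D. MÜLLER and G. RADONS, *Universal dichotomy for dynamical systems with variable delay*, Phys. Rev. Lett., 118 (2017), 044104.
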